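\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmin}{b_{\min}}
\renewcommand{\arraystretch}{1.6}

\title{A Short Proof of Logarithmic Regret Bounds\\ for Bandits with Knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flajolet and Jaillet showed that Bandits with Knapsacks admits efficient algorithms with regret $O(K^C\ln(B)/\Delta)$ and $O(\sqrt{K^C B\ln B})$ in four settings. Here $K$ is the number of arms, $C$ the number of resources, $B$ the budget, and $\Delta$ the optimality gap of a linear program. Their proof follows each basis of this program separately. We give a short, self-contained proof of bounds that are at least as strong, term by term, in all four settings. In the two hard settings, the algorithm re-solves an optimistic linear program and writes off the resources that the solution leaves unused. The analysis then needs no identification of the optimal basis, no load balancing, and no count of how often a basis is chosen. The resulting logarithmic bounds are linear in $K$.
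\end{abstract}

\section{Introduction.}

\subsection{Motivation.}
In Bandits with Knapsacks (BwK) \cite{BKS}, every pull of an arm earns a reward and uses up resources, and play ends when a resource runs out. Flajolet and Jaillet \cite{FJ} proved that logarithmic regret is attainable in four cases:
\begin{itemize}
\item Case 1: one resource, consumed at random;
\item Case 2: any number of resources, consumed deterministically;
\item Case 3: a time horizon and one other resource, under a nondegeneracy condition;
\item Case 4: a time horizon and any number of resources, under a stronger such condition.
\end{itemize}
The difficulty lies in Cases 3 and 4, which include the applications to pricing, procurement, and bidding described in \cite[Section 2]{FJ}. There, the algorithm of \cite{FJ} attaches a feedback controller to every basis of a linear program. The proof analyzes each controller and gives separate counting arguments for infeasible, singular, and suboptimal bases. Our purpose is to show that this machinery can be dropped.

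\subsection{Problem statement and contributions.}
There are $K$ arms and $C$ resources. Each pull of arm $k$ returns an independent sample from an unknown distribution on $[0,1]^{1+C}$. The sample consists of a reward with mean $\mu^r_k$ and a consumption vector with mean $\mu^c_k\ne0$. In round $t$, we write $a_t$, $r_t$, and $c_t$ for the arm pulled, its reward, and its consumption. Resource $i$ has a known budget $b(i)B$, where $b(i)\in(0,1]$, $b(C)=1$, and $B\ge3$. Let $\tau^*$ be the first round in which a budget is exceeded. The payoff is $\sum_{t<\tau^*}r_t$. The regret $R$ is the best expected payoff of a non-anticipating algorithm that knows the distributions, minus our expected payoff. When time is limited, it is resource $C$, the budget $B$ is the integer horizon $T$, and rounds may be skipped, as in \cite{FJ}.

Let $A$ be the matrix with columns $\mu^c_k$, and let $M=[A\ \ I]$. For $h\ge0$, define
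\begin{equation}\label{eq:lp}
V(h)=\max\{\mu^r\cdot\xi \;:\; z=(\xi,s)\ge0,\ Mz=A\xi+s=h\}.
\end{equation}
A \emph{basis} $x$ is a set of $C$ columns of $M$ that form an invertible matrix $M_x$. We write $\mathcal K_x$ for the arms in $x$ and $z^x(h)=(\xi^x(h),s^x(h))$ for the solution of $Mz=h$ supported on $x$. The basis is \emph{feasible at $h$} if $z^x(h)\ge0$. Let $\mathcal B$ be the set of bases feasible at $b$. The gap of $x\in\mathcal B$ is $\Delta_x=V(b)-\mu^r\cdot\xi^x(b)$, and $\Delta$ is the least positive gap. Put
\[
\Delta_k=\min\{\Delta_x : x\in\mathcal B,\ k\in\mathcal K_x,\ \Delta_x>0\},\qquad
\Gamma=\sum_{k=1}^K\frac1{\Delta_k},\qquad
S=\sum_{x\in\mathcal B:\,\Delta_x>0}\frac1{\Delta_x}.
\]
The hypotheses of the four cases, taken from \cite{FJ}, are as follows. Each comes with an effective horizon $\bar T$.
\begin{enumerate}
\item $C=1$ and $\mu^r_k\le\kappa\mu^c_k$ for all $k$. Put $\epsilon=\min_k\mu^c_k$ and $\bar T=(B+1)/\epsilon$.
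\item Consumption is deterministic. Let $\epsilon$ be the least positive entry of $A$. Put $N=\sum_ib(i)/\epsilon$, or $N=1$ if time is limited, and $\bar T=NB+1$.
\item Time is limited, $C=2$, $\epsilon=\min_k|\mu^c_k(1)-b(1)|$ is positive, and $\mu^r_k\le\sigma\mu^c_k(1)$ for all $k$. Put $\bar T=T$.
\item Time is limited and $\mu^r_k\le\sigma\mu^c_k(i)$ for all $k,i$. For some $\epsilon\in(0,1]$, every basis $x$ has $|\det M_x|\ge\epsilon$ and is $\epsilon$-nondegenerate, that is, $|z^x_j(b)|\ge\epsilon$ for all $j\in x$. Put $\bar T=T$.
\end{enumerate}
We have left out the hypotheses of \cite{FJ} that we do not need. These are knowledge of $\kappa$ in Case 1, a known Lipschitz constant in Case 3, and, in Case 4, knowledge of $\epsilon$ and an almost sure form of the inequality involving $\sigma$.

\paragraph{Contributions.} We prove the following theorem.

\begin{theorem}\label{thm:main}
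In each case there is an algorithm, polynomial-time per round and given no parameter of the distributions, whose regret satisfies $R\le\min(R_1,R_2)+R_0$, where:
\[
\begin{array}{c|c|c|c}
\text{Case}&R_1&R_2&R_0\\\hline
1&32(1+\kappa)^2\sum_k(\mu^c_k\Delta_k)^{-1}\ln\bar T&6(1+\kappa)\sqrt{K\bar T\ln\bar T}&O(1)\\
2&16N\Gamma\ln\bar T&4\sqrt{K\bar T\ln\bar T}&O(1)\\
3&2^7\epsilon^{-2}\Gamma\ln T&8\epsilon^{-1}\sqrt{KT\ln T}&O(\sigma K\epsilon^{-2}\ln T)\\
4&2^7\epsilon^{-2}\Gamma\ln T&8\epsilon^{-1}\sqrt{KT\ln T}&O(\sigma K\,C!^2\epsilon^{-4}\ln T)
\end{array}
\]
The $O(1)$ terms depend only on $K$, $C$, $b$, and $\epsilon$. In Cases 3 and 4, the hidden constants are universal, and the hypothesis involving $\sigma$ can be dropped if $\sigma$ is replaced by $1/\epsilon$ in $R_0$.
\end{theorem}

For comparison, Theorems 1--6, 8, and 9 of \cite{FJ} give the following values, where $\rho\le C$ is the rank of $A$ and $\lambda\ge1$ is a tuning parameter:
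{\small\[
\begin{array}{c|c|c|c}
\text{Case}&R_1&R_2&R_0\\\hline
1&64(1+\kappa)^2\sum_k(\mu^c_k\Delta_k)^{-1}\ln\bar T&8(1+\kappa)\sqrt{K\bar T\ln\bar T}&O(1)\\
2&16N\rho S\ln\bar T&4\sqrt{\rho|\mathcal B|\bar T\ln\bar T}&O(1)\\
3&2^9\lambda^2\epsilon^{-3}S\ln T&2^5\lambda\epsilon^{-3/2}\sqrt{|\mathcal B|T\ln T}&O(\sigma K^2\epsilon^{-3}\ln T)\\
4&\frac{2^{10}(C+3)!^3\lambda^2}{\epsilon^{6}}S\ln T&\frac{2^5(C+3)!^2\lambda}{\epsilon^{3}}\sqrt{|\mathcal B|T\ln T}&O\big(\frac{\sigma|\mathcal B|(C+3)!^4}{\epsilon^{6}}\ln T\big)
\end{array}
\]}%
A basis contains at most $\rho$ arms, so $\Gamma\le\rho S$. Every arm is the only arm of some feasible basis, so $K\le|\mathcal B|$. Theorem~\ref{thm:main} therefore implies every bound in the second table. Since also $\Gamma\le K/\Delta$, it replaces $K^C$ by $K$ in the headline rates.

What we reprove is the main result of \cite{FJ}, namely that efficient algorithms attain these bounds. Part of the simplification comes from changing the algorithm, and we make no claim about their algorithm UCB-Simplex. We do not treat their supplementary variants for vanishing or converging budget ratios.

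\subsection{Literature review.}
The linear programming benchmark is due to Badanidiyuru, Kleinberg, and Slivkins \cite{BKS}, and its optimistic version to Agrawal and Devanur \cite{AD}. Re-solving the optimistic program with the remaining budget is proposed in \cite[Section 3.2]{FJ}, but is set aside there as hard to analyze.

The closest later work is that of Li, Sun, and Ye \cite{LSY}. They first identify the optimal arms and binding resources, and then re-solve over those arms. Kumar and Kleinberg \cite{KK} combine this identification phase with the controller of \cite{FJ}. Both papers obtain logarithmic bounds that are polynomial in $K$ and $C$ without requiring all bases to be nondegenerate. However, both assume a unique optimum and pay the inverse square of a gap, so neither recovers the theorem of \cite{FJ}. Sankararaman and Slivkins \cite{SS} treat one resource and one optimal arm against a weaker benchmark. Jiang and Ye \cite{JY} allow several optima in constrained Markov decision processes by first identifying one optimal basis. With known consumption, optimistic re-solving is analyzed by Wu et al.\ \cite{WSLJ} for one resource, and by Xu \cite{Xu}, who obtains regret $O(\ln^3T)$ when all resources have positive dual prices. Ben Yahmed \cite{BY} obtains logarithmic regret with no identification phase when constraints may be violated by $\tilde O(\sqrt T)$.

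Several of our ingredients are borrowed, although we prove them all. The split of regret into reduced costs and leftover resources is from \cite[Proposition 1]{LSY}. Reduced costs are compared with confidence radii in \cite{SS}. The martingale analysis of re-solving goes back to Jasin and Kumar \cite{JK}. Lemma~\ref{lem:sum} is the reverse amortization argument of Wang and Chen \cite{WC}, which is related to the clipping of Simchowitz and Jamieson \cite{SJ}. Our margin resembles the general position gap in dynamic matching, where discarding surplus is also a familiar device \cite{Gupta,KAG}. Cases 1 and 2 are routine: the first uses a ratio index in the spirit of \cite{TT}, and the second selects bases as in \cite{FJ}. The step we believe to be new is Lemma~\ref{lem:drift}. It shows that, once slack is written off, the right-hand side of the program stays near $b$ throughout learning, whichever bases are chosen.

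\paragraph{Organization.} Section~\ref{sec:ideas} contains three lemmas common to all cases. Sections~\ref{sec:one} and~\ref{sec:det} treat Cases 1 and 2. Section~\ref{sec:resolve} is the core of the paper and does not depend on those two sections. Sections~\ref{sec:three} and~\ref{sec:four} specialize it to Cases 3 and 4.

\paragraph{Notations.} Vector inequalities are coordinatewise, $|v|$ is the $\ell_1$ norm, $\|v\|$ is the $\ell_\infty$ norm, and $\bmin=\min_ib(i)$. We use $\min\emptyset=\infty$, $1/\infty=0$, and $0\cdot\infty=0$.

\section{Algorithmic ideas.}\label{sec:ideas}

\subsection{Preliminaries.}
Fix an optimal dual solution $y$ of \eqref{eq:lp} at $h=b$, and put $Y=|y|$. Thus $y\ge0$, $y\cdot\mu^c_k\ge\mu^r_k$ for all $k$, and $y\cdot b=V(b)$. The algorithms do not use $y$. Define the \emph{loss} of $z=(\xi,s)$ by
\[
g(z)=y\cdot Mz-\mu^r\cdot\xi .
\]
This linear form has nonnegative coefficients, and $g(z^x(b))=\Delta_x$ for $x\in\mathcal B$.

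\begin{lemma}\label{lem:opt}
Every non-anticipating algorithm has expected payoff at most $BV(b)+Y$.
\end{lemma}
\begin{proof}
The event $\{t\le\tau^*\}$ is determined before round $t$, and no budget is exceeded by more than $1$ in round $\tau^*$. Hence $\E\sum_{t\le\tau^*}r_t\le\E\sum_{t\le\tau^*}y\cdot c_t\le y\cdot(Bb+\one)$.
\end{proof}

Each algorithm uses a number $T\ge3$ that bounds its number of pulls. In Cases 3 and 4 this is the horizon. Put $L=\ln T$. Let $n_{k,t}$ be the number of pulls of arm $k$ before step $t$, and let $\bar r_{k,t}$ and $\bar c_{k,t}$ be its empirical means, taken to be zero if $n_{k,t}=0$. Define
\[
w_{k,t}=\sqrt{\frac{L}{n_{k,t}+1}},\qquad
\hat r_{k,t}=\bar r_{k,t}+w_{k,t},\qquad
\hat c_{k,t}(i)=(\bar c_{k,t}(i)-w_{k,t})_+ ,
\]
except that $\hat c_{k,t}(C)=1$ when resource $C$ is time.

\begin{lemma}\label{lem:conf}
With probability at least $1-15K(C+1)/T$, we have for all $k,i,t$:
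\begin{equation}\label{eq:conf}
0\le\hat r_{k,t}-\mu^r_k\le2w_{k,t},\qquad 0\le\mu^c_k(i)-\hat c_{k,t}(i)\le2w_{k,t}.
\end{equation}
\end{lemma}
\begin{proof}
It suffices that each of the $K(C+1)$ empirical means be within $\sqrt{L/(n+1)}$ of its expectation after $n$ samples, for all $n\le T$. This is automatic for $n=0$. For $n\ge1$, Hoeffding's inequality bounds the failure probability by $2T^{-2}T^{2/(n+1)}$. Bernoulli's inequality gives $T^{1/(n+1)}\le1+2\sqrt T/(n+1)$, so $T^{2/(n+1)}\le2+8T/(n+1)^2$. The failure probabilities for $1\le n\le T$ therefore sum to at most $15/T$.
\end{proof}

\subsection{Solution methodology.}
At step $t$, each of our algorithms uses the past to choose a vector $p_t\in\mathbb R_+^K$ with $|p_t|\le1$. We set $p_t=0$ once it has stopped. Optimism will show that the loss of a step is at most a multiple of $p_t\cdot w_t$. Because $p_t$ comes from a vertex of a linear program, the loss will also be either zero or at least a gap. The next lemma turns these two facts into both kinds of regret bound.

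\begin{lemma}\label{lem:sum}
Suppose that either {\rm(a)} arm $k$ is pulled at step $t$ with conditional probability $p_{k,t}$, for all $k,t$, or {\rm(b)} $n_{k,t}\ge\sum_{u<t}p_{k,u}$ for all $k,t$. Let $\alpha>0$, and let $\ell_t$ be random variables, not necessarily adapted, with $\ell_t\le\alpha\,p_t\cdot w_t$.
\begin{enumerate}
\item[\rm(i)] If $\E\sum_t|p_t|\le\bar T$, then $\E\sum_t\ell_t\le2\alpha\sqrt{K\bar TL}$.
\item[\rm(ii)] If $\theta\in(0,\infty]^K$ and each $\ell_t$ is zero or at least $p_t\cdot\theta$, then $\E\sum_t\ell_t\le4\alpha^2L\sum_k1/\theta_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\eta>0$, the function $f(v)=(\sqrt{L/v}-\eta)_+$ is nonincreasing, and we claim that
\begin{equation}\label{eq:clip}
\E\sum_tp_{k,t}(w_{k,t}-\eta)_+=\E\sum_tp_{k,t}f(n_{k,t}+1)\le\int_0^\infty f(v)\,dv=\frac L\eta .
\end{equation}
Under (a), replacing $p_{k,t}$ by the indicator of $\{a_t=k\}$ preserves the expectation, and the sum is then at most $\sum_{n\ge1}f(n)$. Under (b), the $t$th term is at most the integral of $f$ from $\sum_{u<t}p_{k,u}$ to $\sum_{u\le t}p_{k,u}$. This proves the claim.

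By \eqref{eq:clip}, $\E\sum_tp_t\cdot w_t\le\eta\bar T+KL/\eta$, and $\eta=\sqrt{KL/\bar T}$ gives (i). In (ii), a nonzero $\ell_t$ satisfies
\[
\ell_t\le2\ell_t-p_t\cdot\theta\le2\alpha\sum_kp_{k,t}\Big(w_{k,t}-\frac{\theta_k}{2\alpha}\Big)_+ .
\]
Now apply \eqref{eq:clip} to each arm with $\eta=\theta_k/(2\alpha)$.
\end{proof}

\section{One limited resource.}\label{sec:one}
In Case 1, $Y=V(b)=\max_k\mu^r_k/\mu^c_k\le\min(\kappa,1/\epsilon)$. The loss of arm $k$ is $g_k=Y\mu^c_k-\mu^r_k$, which is either $0$ or $\mu^c_k\Delta_k$.

\paragraph{Specification of the algorithm.} Take $T=\lceil B\rceil^2$, so that $L\le2\ln\bar T$. In each round up to $\tau=\min(\tau^*,T)$, pull an arm that maximizes $\hat r_{k,t}/\hat c_{k,t}\in(0,\infty]$.

\paragraph{Regret analysis.} We have $\epsilon\,\E\tau\le\E\sum_{t\le\tau}c_t\le B+1$. Hence $\E\tau\le\bar T$ and $\Prob(\tau^*>T)\le\bar T/T=O(1/B)$, which gives $\E\sum_{t\le\tau}c_t\ge B-O(1)$. The expected payoff is at least
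\[
\E\sum_{t\le\tau}r_t-1=Y\,\E\sum_{t\le\tau}c_t-\E\sum_{t\le\tau}g_{a_t}-1 .
\]
By Lemma~\ref{lem:opt}, $R\le\E\sum_{t\le\tau}g_{a_t}+O(1)$. The sum is at most $YT$, so the failure of \eqref{eq:conf} contributes $O(1)$. When \eqref{eq:conf} holds, the best arm has index at least $Y$. Thus $\hat r_{a_t,t}\ge Y\hat c_{a_t,t}$, and so $g_{a_t}\le2(1+Y)w_{a_t,t}$. Apply Lemma~\ref{lem:sum} to the losses on this event, with $p_t$ the indicator vector of $a_t$, $\alpha=2(1+\kappa)$, and $\theta_k=\mu^c_k\Delta_k$. This proves Case 1. \qed

\section{Several limited resources with deterministic consumption.}\label{sec:det}
In Case 2 we may assume $B\ge(K+1)/\bmin$. Otherwise Lemma~\ref{lem:opt} gives $R=O(1)$, since $Y\bmin\le V(b)\le N$.

\paragraph{Specification of the algorithm.} Pull each arm once, which reveals $A$, and take $T=\bar T$. At step $t$, find a basis $x_t\in\mathcal B$ that maximizes $\hat r_t\cdot\xi^x(b)$ by solving a linear program. Put $\xi_t=\xi^{x_t}(b)$ and $p_t=\xi_t/|\xi_t|$. Then pull arms so that
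\[
n_{k,t+1}=1+\Big\lfloor\sum_{u\le t}p_{k,u}\Big\rfloor\quad\text{for every }k.
\]
Stop as soon as $W=\sum_{u\le t}1/|\xi_u|$ exceeds $B-(K+1)/\bmin$.

\paragraph{Regret analysis.} Summing the constraints, or using the time constraint, gives $|\xi_t|\le N$. Since $\hat r_t>0$, some constraint is tight, so $|\xi_t|\ge\bmin$. At the end, therefore, $W\le B-K/\bmin$, and the total consumption is at most $A(\sum_tp_t+\one)\le Wb+K\one\le Bb$. Thus every pull is paid, and there are at most $NB$ steps and at most $NB$ pulls. The expected payoff is at least
\[
\E\sum_t\mu^r\cdot p_t=V(b)\,\E W-\E\sum_t\ell_t,\qquad\text{where }\ell_t=\Delta_{x_t}/|\xi_t| .
\]
By Lemma~\ref{lem:opt}, $R\le\E\sum_t\ell_t+O(1)$. The sum is at most $V(b)B\le T$, so the failure of \eqref{eq:conf} contributes $O(1)$. When \eqref{eq:conf} holds, $V(b)\le\hat r_t\cdot\xi_t\le\mu^r\cdot\xi_t+2w_t\cdot\xi_t$, that is, $\ell_t\le2p_t\cdot w_t$. Moreover, $\ell_t$ is zero or at least $\sum_kp_{k,t}\Delta_k/N$. Lemma~\ref{lem:sum}, with $\alpha=2$ and $\theta_k=\Delta_k/N$, proves Case 2. \qed

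\section{A time horizon and stochastic consumption.}\label{sec:resolve}
From now on, resource $C$ is time. Let $\hat A_t$ be the matrix with columns $\hat c_{k,t}$.

\paragraph{Specification of the algorithm.} The algorithm keeps an account $B_t\in\mathbb R^C$, starting from $B_1=Tb$. In round $t$, it halts if some coordinate of $B_t$ is below $1$. Otherwise it takes three steps.
\begin{enumerate}
\item \textbf{Solve.} With $h_t=B_t/(T-t+1)$, find a basic optimal solution $z_t=(p_t,s_t)$ of
\begin{equation}\label{eq:ucb}
\max\{\hat r_t\cdot p\;:\;\hat A_tp+s=h_t,\ (p,s)\ge0\}.
\end{equation}
\item \textbf{Pull.} Pull arm $k$ with probability $p_{k,t}$. With the remaining probability, skip the round and set $r_t=0$ and $c_t=0$.
\item \textbf{Debit.} Set $B_{t+1}(C)=B_t(C)-1$, and $B_{t+1}(i)=B_t(i)-c_t(i)-s_t(i)$ for $i<C$.
\end{enumerate}
Thus the slack $s_t(i)$ is debited as if it had been consumed. Since $h_t(C)=1$, the last constraint of \eqref{eq:ucb} reads $|p_t|+s_t(C)=1$, so the probabilities are valid. The account never exceeds the true remaining budget, so every pull is paid. The algorithm halts by round $T+1$.

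\paragraph{Regret analysis.} We first show that $h_t$ stays close to $b$. This requires no assumption on the instance.

\begin{lemma}\label{lem:drift}
There is an event $G$ of probability $1-O(KC/T)$ on which \eqref{eq:conf} holds and
\[
\|h_t-b\|\le14\sqrt{\frac{KL}{T-t+1}}
\]
for all $t\le T$ up to and including the halting round.
\end{lemma}
\begin{proof}
Only the coordinates $i<C$ move, and we restrict to these. Let $e_u\in\{0,1\}^K$ indicate the arm pulled in round $u$, with $e_u=0$ for a skip. Substituting $s_u=h_u-\hat A_up_u$ in the debit step gives
\[
h_{u+1}-h_u=\frac{\hat A_up_u-c_u}{T-u}=\frac{D_u-(A-\hat A_u)e_u}{T-u},
\quad\text{where } D_u=\hat A_u(p_u-e_u)+(Ae_u-c_u).
\]
Put $D_u=0$ from the halting round on. Fix $t$, let $m=T-t+1$, and sum over $u<t$. The weights $1/(T-u)$, in decreasing order, are $1/m,1/(m+1),\dots$

The $D_u$ are martingale differences with coordinates in $[-2,2]$, and the squared weights sum to at most $2/m$. By the Azuma--Hoeffding inequality, each coordinate of $\sum_{u<t}D_u/(T-u)$ exceeds $6\sqrt{L/m}$ in absolute value with probability at most $2e^{-36L/16}\le2/T^2$. Let $G$ be the event that \eqref{eq:conf} holds and that this happens for no coordinate and no $t\le T$.

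On $G$, we have $\|(A-\hat A_u)e_u\|\le2e_u\cdot w_u$. Among any $j$ pulls, some arm occurs at least $j/K$ times, and its radius at the last of these is at most $\sqrt{KL/j}$. So the $j$th largest of the numbers $e_u\cdot w_u$ is at most $\sqrt{KL/j}$. By the rearrangement inequality,
\[
\sum_{u<t}\frac{2e_u\cdot w_u}{T-u}\le\sum_{j\ge1}\frac{2\sqrt{KL/j}}{m+j-1}
\le2\sqrt{KL}\Big(\frac1m\sum_{j\le m}j^{-1/2}+\sum_{j>m}j^{-3/2}\Big)\le8\sqrt{\frac{KL}m}.
\]
Adding the two bounds proves the lemma.
\end{proof}

Next we isolate what is needed from nondegeneracy. For $\delta\in(0,1]$, let
\[
H=\{h\ge0\;:\;h(C)=1,\ \|h-b\|\le2\delta\}.
\]
We call $\delta$ a \emph{margin} if:
\begin{enumerate}
\item[(M1)] $V(h)=y\cdot h$ for all $h\in H$;
\item[(M2)] whenever $z=(\xi,s)\ge0$ has at most $C$ nonzero coordinates and $Mz\in H$, the loss $g(z)$ is zero or at least $\frac12\sum_k\xi_k\Delta_k$;
\item[(M3)] whenever $b(i)<2\delta$, the vector $y$ vanishes outside coordinate $i$.
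\end{enumerate}
Condition (M3) will be vacuous except in Case 3 with a very small budget.

\begin{theorem}\label{thm:resolve}
If $\delta$ is a margin, then, with a universal hidden constant,
\[
R\le\min\Big\{32(1+Y)^2\,\Gamma L,\ 4(1+Y)\sqrt{KTL}\Big\}+O\big(YK(C+L/\delta^2)\big).
\]
\end{theorem}
\begin{proof}
Let $\tau$ be the first round in which the algorithm halts or $\|h_t-b\|>\delta$. The event $\{t<\tau\}$ is determined before round $t$. On this event, the conditional mean of $B_t-B_{t+1}$ is $Mz_t$, so that of $y\cdot(B_t-B_{t+1})-r_t$ is $g(z_t)$. Summing over $t<\tau$ and using Lemma~\ref{lem:opt}, we get
\begin{equation}\label{eq:split}
R\le Y+\E[y\cdot B_\tau]+\E\sum_{t<\tau}g(z_t).
\end{equation}
For $t<\tau$, we have $\|h_t\|\le2$ and
\begin{equation}\label{eq:true}
Mz_t=h_t+(A-\hat A_t)p_t .
\end{equation}
Hence $g(z_t)\le y\cdot Mz_t\le3Y$. Also $y\cdot B_\tau\le YT$. The complement of $G$ therefore contributes $O(YKC)$ to \eqref{eq:split}, and it remains to bound the two terms on $G$.

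\emph{The leftover.} Let $m=T-\tau+1$. Every coordinate of $B_\tau$ is at most $2(m+1)$, because either $\tau=1$ or $B_\tau\le B_{\tau-1}=(m+1)h_{\tau-1}$. If $m\le196KL/\delta^2$, this gives $y\cdot B_\tau=O(YKL/\delta^2)$. Otherwise Lemma~\ref{lem:drift} gives $\|h_\tau-b\|\le\delta$, so the algorithm has halted with some $B_\tau(i)<1$. Then $b(i)<1/m+\delta\le2\delta$, and (M3) gives $y\cdot B_\tau\le Y$.

\emph{The losses.} Let $\ell_t=g(z_t)$ on $G\cap\{t<\tau\}$, and $\ell_t=0$ elsewhere. On this event $\hat A_t\le A$ and $\hat r_t\ge\mu^r$, so $\hat r_t\cdot p_t\ge V(h_t)=y\cdot h_t$ by (M1). By \eqref{eq:true} and \eqref{eq:conf},
\[
g(z_t)\le(\hat r_t-\mu^r)\cdot p_t+y\cdot(A-\hat A_t)p_t\le2(1+Y)\,p_t\cdot w_t .
\]
Lemma~\ref{lem:sum}(i) now gives $\E\sum_t\ell_t\le4(1+Y)\sqrt{KTL}$.

For the logarithmic bound, call round $t$ \emph{accurate} if $2p_t\cdot w_t\le\delta$. In an accurate round, on $G\cap\{t<\tau\}$, equation \eqref{eq:true} shows that $Mz_t\in H$. As $z_t$ is basic, (M2) applies to it. By Lemma~\ref{lem:sum}(ii) with $\theta_k=\Delta_k/2$, accurate rounds contribute at most $32(1+Y)^2\Gamma L$ to $\E\sum_t\ell_t$.

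Finally, apply Lemma~\ref{lem:sum}(ii) to the variables $\delta\one\{2p_t\cdot w_t>\delta\}$, with $\alpha=2$ and $\theta_k=\delta$. It shows that the expected number of inaccurate rounds is at most $16KL/\delta^2$. Each of them contributes at most $3Y$.
\end{proof}

To find a margin, we use the following criterion.

\begin{lemma}\label{lem:margin}
Suppose that $\bmin\ge2\delta$ and that, for every $h\in H$, the bases outside $\mathcal B$ are infeasible at $h$, while $z^x_j(h)\ge\frac12z^x_j(b)>0$ for all $x\in\mathcal B$ and $j\in x$. Then $\delta$ is a margin.
\end{lemma}
\begin{proof}
Condition (M3) is vacuous. If $x\in\mathcal B$ and $\Delta_x=0$, then $g$ vanishes on all vectors supported on $x$, because its coefficients are nonnegative and $z^x(b)$ is positive on $x$. For $h\in H$, the feasible point $z^x(h)$ then has objective value $y\cdot h$. Weak duality gives (M1).

Let $z$ be as in (M2), and put $h=Mz$. By Carath\'eodory's theorem, $h$ is a nonnegative combination of linearly independent columns in the support of $z$. Extend these to a basis $x$. This basis is feasible at $h$, so $x\in\mathcal B$ and $z^x(h)$ is positive on all $C$ columns of $x$. These columns must then form the support of $z$, whence $z=z^x(h)$. If $\Delta_x=0$, then $g(z)=0$. Otherwise $g(z)\ge\frac12g(z^x(b))=\frac12\Delta_x\ge\frac12\sum_k\xi_k\Delta_k$, since $|\xi|\le1$.
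\end{proof}

In Cases 3 and 4, we have $Y\bmin\le y\cdot b=V(b)\le\min(1,\sigma\bmin)$. Hence
\begin{equation}\label{eq:Y}
Y\le1/\bmin\qquad\text{and}\qquad Y\le\sigma .
\end{equation}
This is the only use of $\sigma$. In each case it remains to find a margin and to check that $Y\le1/\epsilon$, so that $1+Y\le2/\epsilon$.

\section{A time horizon and one other limited resource.}\label{sec:three}
In Case 3, take $\delta=\epsilon/4$. Write $\mu_k=\mu^c_k(1)$ and $\mu_0=0$. The columns of $M$ are $(1,0)$ and the vectors $(\mu_k,1)$ for $0\le k\le K$.

Suppose first that $b(1)\ge\epsilon$, so that $|b(1)-\mu_k|\ge\epsilon$ for $k=0$ as well. The two basic coordinates of any $z^x(h)$ have one of the forms
\[
\Big(\frac{h(1)-\mu_l}{\mu_k-\mu_l},\ \frac{h(1)-\mu_k}{\mu_l-\mu_k}\Big)
\qquad\text{or}\qquad\big(1,\ h(1)-\mu_k\big).
\]
Each coordinate is nonzero at $b$, and it changes by at most half its absolute value when $b$ is replaced by $h\in H$. So Lemma~\ref{lem:margin} applies, and $Y\le1/\epsilon$ by \eqref{eq:Y}.

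Suppose now that $b(1)<\epsilon$. Then $\mu_k\ge b(1)+\epsilon$ for all $k\ge1$, so every $z=(\xi,s)\ge0$ with $Mz\in H$ has $|\xi|<1$, that is, $s(2)>0$. The time constraint is thus redundant, and we may take $y=(\max_{k\ge1}\mu^r_k/\mu_k,\,0)$. This gives (M1), (M3), and $Y\le1/\epsilon$. In (M2), either $\xi=0$ and there is nothing to prove, or $z$ is supported on the basis $x\in\mathcal B$ formed by one arm $k$ and the time slack. Then $g(z)=\xi_kg_k$ with $g_k=y_1\mu_k-\mu^r_k$. If $g_k>0$, we have $g_k\ge g_kb(1)/\mu_k=\Delta_x\ge\Delta_k$, so (M2) holds.

In both situations, Theorem~\ref{thm:resolve} proves Case 3. \qed

\section{A time horizon and any number of limited resources.}\label{sec:four}
In Case 4, take $\delta=\epsilon^2/(4\cdot C!)$. Nondegeneracy of the basis made of all slack columns gives $\bmin\ge\epsilon\ge2\delta$, and so $Y\le1/\epsilon$ by \eqref{eq:Y}.\footnote{This basis is counted in \cite{FJ} too. If it were exempted from the hypothesis, a feasible one-arm basis would still give $\bmin\ge\epsilon^2\ge4\delta$. The proof would go through with $Y\le\epsilon^{-2}$, and the bounds would remain below those of \cite{FJ}.} By Cramer's rule, the entries of $M_x^{-1}$ are at most $(C-1)!/\epsilon$ in absolute value. For $h\in H$, it follows that
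\[
\|z^x(h)-z^x(b)\|\le2\delta\,C!/\epsilon=\epsilon/2 .
\]
Every basic coordinate of $z^x(b)$ is at least $\epsilon$ in absolute value, so Lemma~\ref{lem:margin} applies. Theorem~\ref{thm:resolve} proves Case 4, which completes the proof of Theorem~\ref{thm:main}. \qed

\section{Concluding remark.}
Flajolet and Jaillet close by asking whether better load balancing could make their bound linear in $K$. Theorem~\ref{thm:main} attains a linear dependence under their hypotheses, keeps the factor $1/\Delta$, and allows several optimal bases. Our proof does use their assumption that suboptimal bases are nondegenerate, through (M2). We have not determined whether the same algorithm keeps the factor $1/\Delta$ when only the optimal bases are nondegenerate.

\end{document}
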